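# Density-Level Limits of Energy- and Volume-Preserving Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian flows conserve both energy and phase-space volume. Tupper conjectured that no general-purpose integrator can do the same if each step consults the Hamiltonian at finitely many points, and he proved this for one degree of freedom. We prove the conjecture in every dimension for continuous step maps, with no restriction on how the points are chosen or the data are processed. For methods that also depend continuously on the Hamiltonian, the obstruction already appears for sums of functions of one variable. We then show that it is sharp in an unexpected way. With two or more degrees of freedom, there are consistent $C^r$ integrators that conserve both quantities exactly and depend on finitely many evaluations at *almost every* point. With one degree of freedom there are none. The proofs separate the mass that a step transports from the volume-preserving rearrangements, or gauges, that a density cannot detect.

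## 1 Introduction

Molecular simulation and Monte Carlo sampling rely on numerical solutions of

$$\dot x=X_H(x)=S\nabla H(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $S\ne0$ is a constant skew-symmetric matrix. The canonical matrix with $d=2n$ gives a Hamiltonian system with $n$ degrees of freedom. The exact flow $\varphi_h$ satisfies

$$H\circ\varphi_h=H,\qquad \det D\varphi_h=1, \tag{2}$$

so it preserves every density that is a function of $H$. A numerical method can retain either identity with finitely many evaluations. Discrete-gradient methods retain the first, and the implicit midpoint rule retains the second.

Tupper (2006) asked whether one method can retain both. He considered *computationally reasonable* integrators, whose steps are determined by $H$ and its derivatives at finitely many points. He ruled them out for $n=1$, and for larger $n$ under either of two additional conditions on the method. A December 2026 paper records that his conjecture remains open without those conditions (arXiv:2612.29137).

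We approach the question through the density-level analysis of Obzherin and Khrulkov (2026). For generative flows, they split a solver's error into a part that moves probability mass and a solenoidal part that the density does not see. They also treat the solenoidal part of the velocity as a *gauge*, to be chosen to suit the solver. Both ideas are useful here.

Discarding the gauge gives the obstruction. Let $\Phi$ and $\widetilde\Phi$ be injective steps that conserve volume and the Hamiltonians $H$ and $\widetilde H$, respectively. If they agree on the boundary of a cube $W$, they differ inside it by a rearrangement, and

$$\int_W(\widetilde H-H)\,dx=\int_{\Phi(W)}(\widetilde H-H)\,dx. \tag{3}$$

A bump added to $H$ inside a small cube must therefore be noticed by some point on its boundary. This requirement holds at all scales, and it forces some point to consult infinitely many locations.

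Choosing the gauge gives the construction. A stream function can confine the dependence on distant data to thin channels, and almost every point lies in only finitely many of them.

**Contributions.**

1. **Tupper's conjecture in every dimension.** No consistent integrator with continuous steps and finite dependence on $H$ conserves energy and volume. Counterexamples lie arbitrarily close to every Hamiltonian with nontrivial motion (Theorem 1).
2. **Fully separable systems.** For $C^1$ steps that depend continuously on $H$, conservation already fails on the class $H=V_1(x_1)+\dots+V_d(x_d)$ (Theorem 2).
3. **Almost-everywhere finite integrators.** For $d\ge3$, exact conservation is possible once a null set of initial points is exempt from finiteness (Theorem 3). For $d=2$ it remains impossible (Proposition 3).

> **Can a consistent integrator conserve energy and volume for all $H$?**
>
> | | Finite at every point | Finite at almost every point |
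> |---|---|---|
> | $d=2$ | No (Tupper) | No (Proposition 3) |
> | $d\ge3$ | No (Theorem 1) | Yes (Theorem 3) |

Finiteness refers throughout to information about $H$. The integrator of Theorem 3 uses an infinite limiting process and is not proposed as a practical algorithm.

## 2 Related Work and Positioning

**Obstructions in geometric integration.** Ge and Marsden (1988) showed that, in the absence of other first integrals, a symplectic energy-conserving method reproduces the exact flow up to a change of time. B-series methods other than the exact flow cannot preserve volume for all divergence-free fields (Chartier and Murua, 2007; Iserles, Quispel and Tse, 2007). Neither result decides Tupper's question. Maps satisfying (2) are plentiful for $n\ge2$. For example, one can compose the exact flows obtained by freezing all but one pair $(q_i,p_i)$. Any obstruction must therefore concern the information that a step uses.

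**Energy and volume together.** The closest earlier work is Tupper (2006). From it we take the finite-information model and the strategy of altering $H$ where the method does not look. The recent *energy-volume split* conserves both quantities for a broad but restricted class of Hamiltonians with $n\ge2$ (arXiv:2612.29137). That paper presents its result as a partial answer to a problem of McLachlan and Quispel, who asked for integrators preserving volume and a first integral. Since (1) is such a system for every $d\ge2$, Theorem 1 answers the general problem negatively for continuous methods with finite dependence.

**Gauge freedom.** Obzherin and Khrulkov (2026) select a gauge to reduce a leading error term, and they observe that nontrivial gauges need at least two dimensions. They do not consider exact conservation or finite information. We select a gauge to localize the dependence on data. Their dimension threshold, applied to an energy level, explains the difference between $d=2$ and $d\ge3$.

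**Tools.** Our construction uses the flow method of Moser (1965). Cutting off potentials on small cells follows the Lusin-type theorem of Alberti (1991). We also use dithered rounding and the standard divided-difference bound for integer points near a curve (see Huxley and Sargos, 1995). Splitting a vector field through skew tensors is standard in geometric integration (McLachlan and Quispel, 2002).

## 3 Finite Integrators and Their Gauges

**Analytic setting.** Fix $d\ge2$, the matrix $S$, and a closed cube $K\subset\mathbb R^d$ of initial points. Hamiltonians range over $C^\infty(\mathbb R^d)$.

**Definition 1 (Integrator).** An *integrator* assigns to each $H$ a threshold $\bar h(H)>0$ and continuous maps

$$\Phi_{H,h}:K\to\mathbb R^d,\qquad 0<h<\bar h(H).$$

We call $H$ *admissible* for $h$ if $h<\bar h(H)$. The integrator is *consistent* if $(\Phi_{H,h}(x)-x)/h\to X_H(x)$ as $h\to0$, for all $H$ and $x$. A step $\Phi_{H,h}$ is *conservative* if

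- $H\circ\Phi_{H,h}=H$, and
- each point of $K$ has a neighborhood on which $\Phi_{H,h}$ is injective and preserves the Lebesgue measure of Borel sets.

The second condition holds for every $C^1$ step with unit Jacobian.

**Definition 2 (Finite dependence).** An integrator is *finite at* $(H,h,x)$ if there is a finite set $Q\subset\mathbb R^d$ such that

$$\Phi_{\widetilde H,h}(x)=\Phi_{H,h}(x)$$

whenever $\widetilde H$ is admissible for $h$ and has the same Taylor series as $H$ at each point of $Q$.

The set $Q$ and its size may depend on $(H,h,x)$ in any way. Adaptive and multiderivative methods are included. So are implicit methods, provided the threshold makes the nearby solution of the stage equations unique.

**Proposition 1 (Boundary values determine transported mass).** *Let $\Phi$ and $\widetilde\Phi$ be conservative for $H$ and $\widetilde H$. Suppose both are injective on a closed cube $W\subset K$ and they agree on $\partial W$. Then $\widetilde\Phi(W)=\Phi(W)$, and (3) holds.*

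*Proof.* By invariance of domain, $\Phi(\operatorname{int}W)$ is open. It is also bounded, connected, and relatively closed in $\mathbb R^d\setminus\Phi(\partial W)$. By the Jordan–Brouwer theorem, it is the unique bounded component of that set. The same holds for $\widetilde\Phi$, so the images coincide. Conservation gives $\int_WH=\int_{\Phi(W)}H$ and the corresponding identity for $\widetilde H$. Subtracting proves (3). ∎

The map $\Phi^{-1}\circ\widetilde\Phi$ is a finite gauge transformation: it rearranges $W$ while preserving volume. Identity (3) holds however irregular this rearrangement is.

## 4 The Density-Level Obstruction

**Theorem 1 (Tupper's conjecture).** *Let an integrator be consistent and finite at every $(H,h,x)$. Let $h_k\to0$, and suppose $X_{H_0}$ does not vanish identically on $K$. Then there is $g\in C_c^\infty(\mathbb R^d)$, arbitrarily small in any prescribed $C^l$ norm, such that $\Phi_{H_0+g,h_k}$ fails to be conservative for all sufficiently large $k$.*

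*Proof.* **A family of perturbations.** Choose a closed cube $K_0\subset K$ on which $X_{H_0}\ne0$, and a vertex $x_0$ of $K_0$. Divide $K_0$ into $3^d$ equal closed cubes, discard the central one, and repeat in each remaining cube. Call $K_0$ and all remaining cubes *retained*. Let $\mathcal C$ be the compact set of points that lie in a retained cube of every generation. This Sierpiński carpet has three properties:

- The boundary of each retained cube lies in $\mathcal C$.
- If $W$ is retained, each point of $\mathcal C\cap W$ lies in arbitrarily small retained cubes contained in $W$.
- Each retained cube contains infinitely many discarded cubes.

Enumerate the discarded cubes. Choose a nonzero smooth $g_i\ge0$ supported in the interior of the $i$th one, with $\|g_i\|_{C^{l+i}}\le\delta2^{-i}$. The supports are disjoint. For $t$ in the compact space $\{0,1\}^{\mathbb N}$, put

$$H_t=H_0+\sum_it_ig_i.$$

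The series converges with all derivatives, and $\|H_t-H_0\|_{C^l}\le\delta$.

Fix $h$ and write $\Phi_t=\Phi_{H_t,h}$. Let $T_h$ be the set of $t$ for which $H_t$ is admissible, $\Phi_t$ is conservative, and $\Phi_t(x_0)\ne x_0$. We show that $T_h$ is meager.

**A boundary that sees finitely many digits.** Let $t\in T_h$. Choose a retained cube $W_0\ni x_0$ so small that $\Phi_t$ is injective on $W_0$ and $\Phi_t(W_0)\cap W_0=\emptyset$. Define

$$F_N=\{x\in\mathcal C\cap W_0:\ \Phi_{t'}(x)=\Phi_t(x)\text{ for all }t'\in T_h\text{ with }t'_i=t_i\text{ for }i\le N\}.$$

Each $F_N$ is closed, because every $\Phi_{t'}$ is continuous. A finite set meets only finitely many of the supports, so Definition 2 gives $\bigcup_NF_N=\mathcal C\cap W_0$.

By Baire's theorem, some $F_N$ has nonempty interior in $\mathcal C\cap W_0$. It then contains $\mathcal C\cap W$, and hence $\partial W$, for some retained cube $W\subset W_0$. Give $t$ the label $(W,N,t_1,\dots,t_N)$. There are countably many labels.

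**Each label is rare.** Fix $t\in T_h$, and let $t'$ have the same label. Then $\Phi_t$ and $\Phi_{t'}$ are injective on $W$ and agree on $\partial W$. Proposition 1 gives

$$\sum_ic_i(t_i'-t_i)=0,\qquad c_i=\int_Wg_i-\int_{\Phi_t(W)}g_i. \tag{4}$$

The sequence $(c_i)$ is absolutely summable, so the solutions $t'$ of (4) form a closed set. Since $\Phi_t(W)\cap W=\emptyset$, we have $c_i>0$ for the infinitely many $g_i$ supported in $W$. Changing any one such digit destroys (4), so the solution set has empty interior. Thus $T_h$ is a countable union of nowhere dense sets.

**Conclusion.** By Baire's theorem, there is $t\notin\bigcup_kT_{h_k}$. We have $X_{H_t}(x_0)=X_{H_0}(x_0)\ne0$. For large $k$, the Hamiltonian $H_t$ is admissible, and consistency gives $\Phi_{H_t,h_k}(x_0)\ne x_0$. Since $t\notin T_{h_k}$, this step is not conservative. ∎

**Remark 1 (One invariant density suffices).** The same proof rules out continuous, locally injective steps that preserve only the measure $e^{-H}dx$. Indeed, $e^{-H_t}=e^{-H_0}+\sum_it_ie^{-H_0}(e^{-g_i}-1)$, which again leads to a relation of the form (4).

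The perturbations above involve all coordinates at once. For methods that are stable under changes of $H$, much simpler Hamiltonians suffice. Call $H=\sum_jV_j(x_j)$ *fully separable*, and give the tuples $(V_j)$ the Fréchet topology of $C^\infty(\mathbb R)^d$.

**Theorem 2 (Fully separable systems).** *Let $S$ be invertible. Consider a consistent, everywhere finite integrator on fully separable Hamiltonians. Suppose each tuple has a neighborhood with a common threshold, on which $(H,x)\mapsto\Phi_{H,h}(x)$ is continuous for each $h$. Then its steps cannot all be energy-conserving $C^1$ maps with unit Jacobian.*

Appendix A proves this by replacing (3) with a $d$-fold mixed difference. Neither theorem applies to a class in which part of $H$, such as the kinetic energy, is fixed in advance.

## 5 Gauge Selection and Almost-Everywhere Finiteness

The points supplied by Baire's theorem may form a null set. For $d\ge3$, this possibility really occurs.

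**Theorem 3 (Almost-everywhere finite conservative integrators).** *Let $d\ge3$ and $1\le r<\infty$. There is a consistent integrator with the following properties, for every $H$ and every $h<\bar h(H)$.*

1. *The step $\Phi_{H,h}$ extends to a $C^r$ diffeomorphism of $\mathbb R^d$ that preserves $H$ and volume.*
2. *It fixes the critical points of $H$, and $|\Phi_{H,h}(x)-\varphi_h(x)|\le e^{-1/h}$ for all $x\in K$ with $|\nabla H(x)|\ge h$.*
3. *The integrator is finite at $(H,h,x)$ for almost every $x\in K$. Only derivatives of order at most $r+4$ are needed.*

The steps preserve null sets. Hence, for almost every initial point, every step of the numerical trajectory is finite for as long as it stays in $K$.

The main ingredient is a solution of the prescribed Jacobian equation with finite dependence. The *$m$-jet* of a function at a point is the list of its derivatives there of order at most $m$.

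**Proposition 2 (Transport with finite dependence).** *Let $d\ge2$, $r\ge1$, $m=r+3$, and $\eta>0$, and let $B$ be a compact cube. For $\delta>0$, put*

$$\mathcal R=\{\rho\in C^\infty(\mathbb R^d):\ \operatorname{supp}(\rho-1)\subset B,\ \|\rho-1\|_{C^{m+1}}\le\delta\}.$$

*If $\delta$ is small enough, one can assign to each $\rho\in\mathcal R$ a $C^r$ diffeomorphism $G_\rho$ of $\mathbb R^d$ such that:*

1. *$G_\rho$ changes only the first two coordinates, and $|G_\rho-\mathrm{id}|\le\eta$.*
2. *$\det DG_\rho=\rho$.*
3. *For almost every $y$, there is a finite set $Q$ such that $G_{\tilde\rho}(y)=G_\rho(y)$ whenever $\tilde\rho\in\mathcal R$ has the same $m$-jets as $\rho$ on $Q$.*

The proof passes through densities $\rho_k\to\rho$ built from rounded grid values. Moving from $\rho_{k+1}$ to $\rho_k$ requires a flux $u_k$ with $\nabla\cdot u_k=\rho_{k+1}-\rho_k$. The obvious flux integrates along an entire line. We add a solenoidal field so that, away from cell boundaries, the flux depends only on the current cell. At almost every $y$, a single jet of $\rho$ then determines all the nearby rounded values at all sufficiently fine scales.

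Appendix B gives the details. Appendix C applies the proposition within energy levels and proves Theorem 3. When the energy levels are curves, they have no room for a stream function.

**Proposition 3 (Planar obstruction).** *For $d=2$, no consistent integrator with conservative steps is finite at almost every $x$ for all $H$ and $h$.*

This extends Tupper's planar theorem to almost-everywhere finiteness. The proof is in Appendix D.

> **Gauge freedom can relocate nonlocal information but cannot eliminate it.** Mass balance forces some initial points to depend on infinitely many evaluations. On energy levels of dimension at least two, a suitable gauge confines those points to a null set.

## 6 Conclusion

No consistent general-purpose integrator with continuous steps can conserve energy and volume while using finitely many evaluations at every point. The reason is a balance law that survives every volume-preserving rearrangement. With at least two degrees of freedom, those same rearrangements permit exact conservation with finite information almost everywhere. The requirement of finiteness at every initial point is therefore essential to Tupper's conjecture in exactly the dimensions where it was open.

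## Appendix Contents

- **A.** Mixed Differences for Separable Systems
- **B.** A Gauge with Finite Dependence
- **C.** Assembly of the Conservative Integrator
- **D.** One-Dimensional Energy Levels

## A Mixed Differences for Separable Systems

We prove Theorem 2. Suppose all steps conserve energy and are $C^1$ with unit Jacobian.

Choose a linear Hamiltonian for which every component of $X_H$ is nonzero, and a point $x_0\in\operatorname{int}K$. By consistency, for some small $h$ the step changes every coordinate of $x_0$. Fix this $h$ and omit it from the notation. By continuity, there are an open set $\mathcal N$ of admissible tuples and an open box $O=\prod_jO_j\subset K$ such that

$$\Phi_H(x)_j\notin O_j\qquad\text{for all }(H,x)\in\mathcal N\times O\text{ and all }j. \tag{5}$$

**Claim.** Let $\mathcal N'\subset\mathcal N$ be nonempty and open, and let $O'\subset O$ be a nonempty open box. Then there are $(H,x)\in\mathcal N'\times O'$, an index $j$, a compact interval $I\subset O'_j$ with $x_j\notin I$, and a function $g$ of the $j$th coordinate supported in $I$, such that

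$$H+g\in\mathcal N,\qquad \Phi_{H+g}(x)\ne\Phi_H(x). \tag{6}$$

To prove the claim, take $H=\sum_jV_j\in\mathcal N'$ and a closed box $W=\prod_jW_j\subset O'$. Choose nonzero smooth $g_j\ge0$ supported in $\operatorname{int}W_j$, so small that all the Hamiltonians

$$H_\sigma=H+\sum_j\sigma_jg_j(x_j),\qquad\sigma\in\{0,1\}^d,$$

lie in $\mathcal N'$. By (5), $H_\sigma=H$ on $\Phi_{H_\sigma}(W)$. Let $\alpha$ be a smooth $(d-1)$-form with $d\alpha=e^{-H}dx$. Conservation and Stokes' theorem give

$$\int_We^{-H_\sigma}dx=\int_W\Phi_{H_\sigma}^*(e^{-H}dx)=\int_{\partial W}\Phi_{H_\sigma}^*\alpha.$$

If the claim fails, then $\Phi_{H_\sigma}$ is independent of $\sigma_j$ on the two faces where $x_j\in\partial W_j$. The alternating sum over $\sigma$ of the right side then vanishes face by face. Up to sign, the alternating sum of the left side is

$$\prod_j\int_{W_j}e^{-V_j}(1-e^{-g_j})\,dx_j>0.$$

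This proves the claim.

For fixed $g$, condition (6) is open in $(H,x)$. It therefore holds on the closure of a smaller product $\mathcal N''\times O''$. We choose this closure inside $\mathcal N'\times O'$, with $O''_j\cap I=\emptyset$. Apply the claim there and repeat, with diameters tending to zero in a complete metric.

The nested sets have a common point $(H,x)$, at which all the conditions (6) hold. Some index $j$ occurs infinitely often, and its intervals are pairwise disjoint. A set $Q$ as in Definition 2 must contain a point with $j$th coordinate in each of these intervals. Hence $Q$ cannot be finite. ∎

## B A Gauge with Finite Dependence

We prove Proposition 2. Constants $C$ depend only on $d$, $r$ and $B$. Write $\varepsilon=\varepsilon_k=2^{-k}$. We take $k_0$ large and $\delta\le\varepsilon_{k_0}^m$.

### B.1 Rounded densities

For $k>k_0$ and a node $a\in\varepsilon\mathbb Z^d$, put

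$$z_k(a)=\varepsilon^{-m}\bigl(\rho(a)+\varepsilon^{-1/2}a_1^{m+1}\bigr).$$

Define the rounded value by

$$\hat\rho_k(a)=\varepsilon^m\lfloor z_k(a)\rfloor-\varepsilon^{-1/2}a_1^{m+1}\quad(a\in B),\qquad\hat\rho_k(a)=1\quad(a\notin B).$$

Then $|\hat\rho_k(a)-\rho(a)|\le\varepsilon^m$. The polynomial offset will keep most values away from the jumps of the floor function.

Fix a smooth $\lambda$ supported in $[-1,1]^d$ whose integer translates sum to one. Let $L_a$ be the tensor-product Lagrange interpolant of $\hat\rho_k$ on $a+\varepsilon\{0,\dots,m\}^d$. Set

$$\rho_k(y)=\sum_a\lambda\bigl((y-a)/\varepsilon\bigr)L_a(y)\quad(k>k_0),\qquad\rho_{k_0}=1.$$

The value $\rho_k(y)$ uses only nodes with $|a-y|_\infty\le(m+1)\varepsilon$. The interpolation scheme reproduces polynomials of degree at most $m$. Subtracting the Taylor polynomial of $\rho$ at $y$ therefore gives

$$\|\rho_k-\rho\|_{C^j}\le C\varepsilon^{m-j},\qquad0\le j\le m. \tag{7}$$

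For $k=k_0$, this bound follows from the choice of $\delta$. All the functions $\rho_k-1$ are supported in one fixed cube, and $\rho_k\ge1/2$ when $k_0$ is large.

### B.2 Choice of the gauge

Let $f_k=\rho_{k+1}-\rho_k$ and

$$F(y)=\int_{-\infty}^{y_1}f_k(s,y_2,\dots,y_d)\,ds.$$

For each cell $c=a+[0,\varepsilon)^d$, call the points at distance more than $\varepsilon/k^2$ from $\partial c$ its *core*. Choose $\chi_c\in C_c^\infty(\operatorname{int}c)$, independent of $\rho$, equal to one on the core, and with $\|\chi_c\|_{C^j}\le C(k^2/\varepsilon)^j$ for $j\le m$. Define

$$\psi=\sum_c\chi_c(y)\int_{a_2}^{y_2}F(a_1,s,y_3,\dots,y_d)\,ds,\qquad u_k=(F-\partial_2\psi,\ \partial_1\psi,\ 0,\dots,0).$$

The terms involving $\psi$ form a solenoidal field, so $\nabla\cdot u_k=f_k$. On the core of $c$,

$$u_k(y)=\Bigl(\int_{a_1}^{y_1}f_k(s,y_2,\dots,y_d)\,ds,\ 0,\dots,0\Bigr). \tag{8}$$

By (7), $\|u_k\|_{C^j}\le Ck^{2j+2}\varepsilon^{m-j-1}$ for $j\le m-1$.

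For $0\le s\le1$, put

$$\rho_{k,s}=(1-s)\rho_{k+1}+s\rho_k,\qquad w_{k,s}=u_k/\rho_{k,s}.$$

These satisfy $\partial_s\rho_{k,s}+\nabla\cdot(\rho_{k,s}w_{k,s})=0$. The time-one map $T_k$ of $w_{k,s}$ therefore obeys

$$(\rho_k\circ T_k)\det DT_k=\rho_{k+1}.$$

By induction, $G_k=T_{k_0}\circ\dots\circ T_{k-1}$ has Jacobian $\rho_k$.

Since $m=r+3\ge4$, we have

$$\|w_{k,s}\|_{C^{r+1}}\le Ck^{2r+4}\varepsilon_k,\qquad\|w_{k,s}\|_\infty\le Ck^2\varepsilon_k^3. \tag{9}$$

Concatenate these flows in decreasing order of $k$, on time intervals that accumulate at time zero. By (9), the resulting field is integrable in time with values in $C_b^{r+1}$. Its flow map $G_\rho$ is a $C^r$ diffeomorphism, and $G_k\to G_\rho$ in $C^1$. This proves assertion 2, and also assertion 1 when $k_0$ is large.

### B.3 Most roundings are stable

Call a node $a$ *bad at level $k$* if $\operatorname{dist}(z_k(a),\mathbb Z)\le k\varepsilon$. We claim that, for large $k$, any $k^2$ consecutive nodes on a line parallel to the first axis include at most $m+1$ bad ones.

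Along such a line, consider the function of a real variable

$$Z(i)=\varepsilon^{-m}\rho(\varepsilon i,a_2,\dots,a_d)+\varepsilon^{1/2}i^{m+1}.$$

It equals $z_k$ at the nodes, and $Z^{(m+1)}/(m+1)!=\varepsilon^{1/2}+O(\varepsilon)$.

Suppose $i_0<\dots<i_{m+1}$ are bad indices in one window. Put $P=\prod_{j<l}(i_l-i_j)$, so that $1\le P\le k^C$. The mean value theorem for divided differences gives

$$\sum_jn_jZ(i_j)=P\bigl(\varepsilon^{1/2}+O(\varepsilon)\bigr),\qquad n_j=\frac{P}{\prod_{l\ne j}(i_j-i_l)}\in\mathbb Z.$$

Since $|n_j|\le P$, the left side is within $(m+2)Pk\varepsilon$ of an integer. For large $k$, the right side lies strictly between $(m+2)Pk\varepsilon$ and $1/2$. This contradiction proves the claim.

### B.4 Finite dependence

Let $c_k(y)$ be the level-$k$ cell containing $y$. Call $y$ *good at level $k$* if

- $\operatorname{dist}(y,\partial c_k(y))\ge2\varepsilon_k/k^2$, and
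- no node with $|a-y|_\infty\le(m+3)\varepsilon_k$ is bad at level $k$.

In any unit cube, the first condition fails on a set of measure $O(k^{-2})$. By B.3, so does the second. The Borel–Cantelli lemma shows that almost every $y$ is good at all levels $k\ge k_1$, for some $k_1=k_1(y)>k_0$. We may increase $k_1$ freely.

Fix such a $y$. Let $Q$ consist of $y$ and all nodes in $B$ of level at most $k_1$. Suppose $\tilde\rho\in\mathcal R$ has the same $m$-jets as $\rho$ on $Q$. Then $\widetilde T_k=T_k$ for $k<k_1$.

Now let $k\ge k_1$. For nodes with $|a-y|_\infty\le(m+3)\varepsilon_k$, Taylor's theorem gives $|\tilde\rho(a)-\rho(a)|\le C\varepsilon_k^{m+1}$. Thus

$$|\tilde z_k(a)-z_k(a)|\le C\varepsilon_k<k\varepsilon_k.$$

These nodes are not bad, so the two rounded values agree. Applying this at levels $k$ and $k+1$ shows that $\tilde\rho_k=\rho_k$ and $\tilde\rho_{k+1}=\rho_{k+1}$ on $c_k(y)$. By (8), the fields $\tilde w_{k,s}$ and $w_{k,s}$ agree on the open ball of radius $\varepsilon_k/k^2$ about $y$.

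In the computation of any $G_N(y)$, the stages act in decreasing order. By (9), the total displacement up to the end of stage $k\ge k_1$ is at most

$$C\sum_{j\ge k}j^2\varepsilon_j^3<\varepsilon_k/k^2.$$

During each such stage, the trajectory therefore stays where the two fields agree. The remaining stages are identical. Hence $\widetilde G_N(y)=G_N(y)$ for every $N$, and assertion 3 follows in the limit. ∎

## C Assembly of the Conservative Integrator

We prove Theorem 3. Keep $m=r+3$, and let $K^+$ be a closed cube containing the unit neighborhood of $K$. Set

$$\bar h(H)=\frac{c}{1+\|H\|_{C^{m+3}(K^+)}},$$

where $c=c(d,S)$ ensures that $h|X_H|<1/2$ on $K^+$ for admissible $H$. Fix $h$ and put $\tau=e^{-1/h}$. We first construct the step near a fixed admissible reference Hamiltonian $H_*$. We then choose the reference from finitely many evaluations.

### C.1 Splitting the reference flow

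Let $K_*=\{x\in K:|\nabla H_*(x)|\ge h/2\}$. Let $A$ be the union of the $H_*$-trajectories from $K_*$ over the time interval $[0,h]$. This is a compact subset of $\operatorname{int}K^+$. It contains no critical point of $H_*$, because critical points are equilibria.

Near each point of $A$, there is a smooth volume-preserving chart whose last coordinate is $H_*$. To obtain one, take any coordinates $y$ with $y_d=H_*$, write Lebesgue measure as $b(y)\,dy$, and replace $y_1$ by $\int b\,dy_1$. Cover $A$ by finitely many such charts $U_i\subset\operatorname{int}K^+$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ near $A$.

Since $d\ge3$, we can define

$$\mathcal T^{abc}=\frac{S^{ab}x^c+S^{bc}x^a+S^{ca}x^b}{d-2},\qquad X_i^a=\sum_{b,c}\partial_c(\chi_i\mathcal T^{abc})\,\partial_bH_*.$$

The tensor $\mathcal T$ is totally antisymmetric, so $\nabla\cdot X_i=0$ and $X_i\cdot\nabla H_*=0$. Also $\sum_c\partial_c\mathcal T^{abc}=S^{ab}$, so $\sum_iX_i=X_{H_*}$ near $A$.

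By the Lie–Trotter formula, some finite composition $\Psi_L\circ\dots\circ\Psi_1$ of flows of the $X_i$ is within $\tau/3$ of the time-$h$ flow of $H_*$ on $K_*$. Each factor preserves $H_*$ and volume and is compactly supported in one chart. All these choices depend only on $H_*$ and $h$.

### C.2 Passing to a nearby Hamiltonian

Consider one factor $\Psi$ in its chart coordinates $z$, so that $H_*=z_d$. Extend $\Psi$ by the identity to $\mathbb R^d$. Choose an open set $V\supset\operatorname{supp}\Psi$ that is relatively compact in the chart. Choose a smooth cutoff $\beta$, compactly supported in the chart and equal to one on $V$.

For $H$ close to $H_*$ in $C^{m+2}(K^+)$, define

$$\widehat H=z_d+\beta\,(H-z_d),\qquad E_H(z)=(z_1,\dots,z_{d-1},\widehat H(z)),\qquad\rho_H=\det D(E_H^{-1}).$$

The map $E_H$ is a diffeomorphism close to the identity. The function $\rho_H-1$ is supported in $\operatorname{supp}\beta$ and is small in $C^{m+1}$. Proposition 2 therefore applies, and we set

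$$\Theta_H=G_{\rho_H}\circ E_H.$$

Its Jacobian is one. Since $d\ge3$, the map $G_{\rho_H}$ leaves the last coordinate unchanged, so the last component of $\Theta_H$ is $\widehat H$. It follows that

$$\Psi^H=\Theta_H^{-1}\circ\Psi\circ\Theta_H$$

preserves $\widehat H$ and volume.

Take $\eta$ small in Proposition 2, and then a small $C^{m+2}(K^+)$-neighborhood $\mathcal N(H_*)$. This makes $\Theta_H$ as close to the identity as we wish. In particular, $\Psi^H$ is compactly supported in $V$, where $\widehat H=H$. Returning to the original coordinates and extending by the identity gives a $C^r$ diffeomorphism that preserves $H$ and volume. It fixes the critical points of $H$, since none lies in $V$.

Define

$$\Phi_{H,h}=\Psi_L^H\circ\dots\circ\Psi_1^H.$$

For small enough $\eta$ and $\mathcal N(H_*)$, the following hold for all $H\in\mathcal N(H_*)$:

- The map $\Phi_{H,h}$ is within $\tau/3$ of $\Psi_L\circ\dots\circ\Psi_1$.
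- The time-$h$ flows of $H$ and $H_*$ differ by at most $\tau/3$ on $K$.
- The set $\{x\in K:|\nabla H(x)|\ge h\}$ lies in $K_*$.

This proves assertions 1 and 2 on $\mathcal N(H_*)$.

### C.3 Finite dependence near the reference

Let $H,\widetilde H\in\mathcal N(H_*)$. If $\widehat H$ and its counterpart for $\widetilde H$ have the same $(m+1)$-jet at $z$, then $E_{\widetilde H}(z)=E_H(z)$. Moreover, $\rho_{\widetilde H}$ and $\rho_H$ have the same $m$-jet at this image point. Pulling back the finite set of Proposition 2 by $E_H$ shows that, for almost every $z$, finitely many $(m+1)$-jets of $H$ determine $\Theta_H(z)$.

Let $z'=\Psi^H(z)$. Since $\Psi^H$ preserves null sets, for almost every $z$ both $\Theta_H(z)$ and $\Theta_H(z')$ are determined in this way. If $\widetilde H$ shares the required jets, then

$$\Theta_{\widetilde H}(z')=\Theta_H(z')=\Psi(\Theta_H(z))=\Psi(\Theta_{\widetilde H}(z)).$$

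Hence $\Psi^{\widetilde H}(z)=z'$. Outside $V$, every $\Psi^{\widetilde H}$ is the identity. Applying this argument to the $L$ factors in turn proves assertion 3 among Hamiltonians that use the reference $H_*$. The derivative order is $m+1=r+4$.

### C.4 Choosing the reference

Fix increasing finite sets $D_l$ whose union is dense in $K^+$. For admissible $H$, let $[H]_l$ be the set of admissible Hamiltonians that equal $H$ on $D_l$. Admissible Hamiltonians are uniformly bounded in $C^{m+3}(K^+)$. The Arzelà–Ascoli theorem therefore gives

$$\sup_{\widetilde H\in[H]_l}\|\widetilde H-H\|_{C^{m+2}(K^+)}\longrightarrow0.$$

In particular, $[H]_l\subset\mathcal N(H)$ for large $l$.

Let $l(H)$ be the least $l$ for which $[H]_l$ lies in some $\mathcal N(H_*)$. Choose one such $H_*$ as a function of the set $[H]_{l(H)}$ alone, and use it to define $\Phi_{H,h}$.

If $\widetilde H\in[H]_{l(H)}$, then $[\widetilde H]_l=[H]_l$ for every $l\le l(H)$. Thus $\widetilde H$ receives the same reference. Adding $D_{l(H)}$ to the finite set from C.3 proves assertion 3 in full.

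Finally, assertion 2 implies consistency. Critical points are fixed, and every other point satisfies $|\nabla H(x)|\ge h$ for small $h$. ∎

## D One-Dimensional Energy Levels

We prove Proposition 3. Suppose such an integrator exists. Use coordinates $(q,p)$, translated so that $0\in\operatorname{int}K$.

Choose nonzero smooth functions $g_i(q)\ge0$, supported in disjoint compact intervals of $(0,\infty)$ that decrease to $0$, with $\|g_i\|_{C^i}\le2^{-i}$. For $t\in\{0,1\}^{\mathbb N}$, put

$$\rho_t=1+\sum_it_ig_i,\qquad H_t(q,p)=\frac p{\rho_t(q)}.$$

The coordinates $R=\int_0^q\rho_t$ and $e=H_t$ preserve area. In these coordinates, a conservative step has the form $(R,e)\mapsto(\phi(R,e),e)$. Local injectivity makes $\phi$ strictly monotone in $R$ along each level arc. Comparing the areas of thin rectangles and their images, and using continuity, gives

$$|\phi(R',e)-\phi(R,e)|=|R'-R| \tag{10}$$

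along every level arc in $\operatorname{int}K$.

Fix $h$. Let $T_h$ be the set of $t$ for which $H_t$ is admissible and the step changes the $q$-coordinate of the origin. Let $t\in T_h$. Choose $\delta>0$ such that the rectangle $\{|q|<\delta,\ |p|<2\delta\}$ lies in $K$ and its image lies on one side of the strip $\{|q|\le\delta\}$.

By Fubini's theorem, the integrator is finite at two points $(q_-,e)$ and $(q_+,e)$ with

$$|e|<\delta,\qquad-\delta<q_-<0<q_+<\delta,$$

where $q_\pm$ lie outside all the supports. For every $t'$, these points are joined by an $H_{t'}$-level arc inside the rectangle.

For all $t'\in T_h$ sufficiently close to $t$, finiteness shows that the two points have the same images as they do for $t$. Let $\bar q_\pm$ be the $q$-coordinates of these images. Then (10) gives

$$\int_{q_-}^{q_+}\rho_{t'}\,dq=\Bigl|\int_{\bar q_-}^{\bar q_+}\rho_{t'}\,dq\Bigr|.$$

This is an affine relation in the digits $t'_i$. Its coefficients are summable and are positive for all large $i$. As with (4), its solution set is nowhere dense.

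Each point of $T_h$ thus has a neighborhood in which $T_h$ is nowhere dense. By second countability, $T_h$ is meager. However, the $q$-component of $X_{H_t}(0)$ is nonzero for every $t$, so consistency gives $\bigcup_kT_{1/k}=\{0,1\}^{\mathbb N}$. This contradicts Baire's theorem. ∎
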